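# Binding Absolute Values in Absolute Value Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the absolute values in an absolute value (AV) program must be kept if the others are relaxed from $t_j=|x_j|$ to $t_j\ge|x_j|$ and the optimal value is not to change. For a program with $m$ constraints, bounds included, we show that $2^m-1$ suffice whatever the number of variables, and that this number is sharp. If the program is infeasible, or if its dual in the sense of Mangasarian is feasible, the sharp number is $2^{m-1}-1$. We also give a theorem of the alternative that needs no assumptions: an AV system is unsolvable exactly when every orthant is excluded by a multiplier satisfying all but at most $m-1$ of Mangasarian's dual inequalities. The number $m-1$ is sharp, and $\binom{2m-2}{m-1}$ multipliers serve for all the orthants. We obtain strong duality for programs with finite value and no improving recession direction, and an algorithm that decides solvability by a number of linear programs bounded in terms of $m$ alone. The proofs rest on two Helly-type results for pairs of convex sets.

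**Keywords:** absolute value (AV) programs, exact relaxation, AV theorem of the alternative, AV strong duality, colorful Helly theorem

## 1. Introduction

We study the absolute value (AV) system

$$Ax+B|x|-b\in C, \tag{1}$$

where $A,B\in R^{m\times n}$, $b\in R^m$ and $C=\{0\}^{m_1}\times R_+^{m-m_1}$. Each of the $m$ rows is thus an equation or an inequality, and a bound on a variable counts as a row. With $c,d\in R^n$, the associated AV program is

$$\min_x\ c'x+d'|x|\quad\text{such that}\quad Ax+B|x|-b\in C. \tag{2}$$

For a subset $J$ of $N=\{1,\dots,n\}$, keep the absolute values indexed by $J$ and relax the others:

$$\theta(J)=\inf\{c'x+d't \mid Ax+Bt-b\in C,\ \ t\ge|x|,\ \ t_j=|x_j|\ \text{for } j\in J\}. \tag{3}$$

Then $\bar\theta=\theta(N)\in[-\infty,+\infty]$ is the value of (2), and $\theta(\emptyset)$ is the value of a linear program. We call $J$ *exact* if $\theta(J)=\bar\theta$. The absolute values in an inclusion-minimal exact set are called *binding*.

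Mangasarian [16] introduced (2) together with the dual program

$$\max_{u\in C^*}\ b'u\quad\text{such that}\quad |A'u-c|+B'u\le d, \tag{4}$$

where $C^*=R^{m_1}\times R_+^{m-m_1}$. He proved weak duality and noted that strong duality and necessary optimality conditions were missing. Program (4) is the linear programming dual of (3) with $J=\emptyset$. Similarly, his first theorem of the alternative concerns this relaxation, and his second reaches (1) only by assuming that the relaxation has a solution with $t=|x|$. His theory is therefore complete when no absolute value is binding. Our question is how many can be binding.

It is not evident that any bound other than $n$ exists. A basic solution of the linear relaxation has $t_j>|x_j|$ for at most $m/2$ indices, but enforcing these may only move the violations elsewhere. For integrality conditions there is no such bound: the single equation $2(x_1+\dots+x_n)=1$ has no integer solution, yet it becomes solvable when any one variable is allowed to be real.

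After setting up the multipliers in Section 2, we show in Section 3 that at most $2^m-1$ absolute values are binding. In Section 4 we show that a multiplier for any prescribed orthant need violate only a few of the inequalities of (4). This gives an exact theorem of the alternative and a strong duality theorem. Section 5 shows by one example that the bounds on binding absolute values and on violated inequalities are sharp for every $m$. Section 6 contains a branching algorithm, and Section 7 lists what remains open. The results are of interest when $n$ is large compared with $m$.

The earlier exact results known to us either impose conditions on the data or range over all orthants. Rohn [18] treats square matrices. Hladík and Hartman [10] use $2^\ell$ linear programs, where $\ell$ variables appear under an absolute value, and obtain strong duality under a feasibility assumption. Hu et al. [12] certify linear programs with complementarity constraints by cuts that together exclude all complementary pieces. Yamanaka and Yamashita [21] extend (4) and compare it with the Lagrangian dual. See also [5] for underdetermined equations and [11] for a survey. Estimates of Shapley–Folkman type [1] bound a duality gap in terms of the number of constraints but do not close it.

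Our bound is a counterpart of the theorem of Doignon, Bell and Scarf [4, 8, 19], by which an integer program in $n$ variables has at most $2^n-1$ binding constraints. Here variables and constraints exchange roles. That theorem underlies the mixed-integer dual of [2], and the number of integrality conditions that must be kept is studied in [17].

A word on notation. Vectors are columns, a prime denotes transposition, and $|x|$ is taken componentwise. The cardinality of a set $I$ is $\#I$. A *sign vector* is an $s\in\{-1,1\}^n$, and a *partial sign vector* is a $\sigma\in\{-1,0,1\}^n$, with support $\operatorname{supp}\sigma=\{j\mid\sigma_j\ne0\}$. We say that $s$ *extends* $\sigma$ if the two agree on $\operatorname{supp}\sigma$. Two partial sign vectors *conflict* if they have opposite nonzero entries at some index, that is, if no sign vector extends both. The letter $\epsilon$ ranges over $\{-1,1\}$, written $-$ and $+$ in superscripts. Throughout, $m,n\ge1$.

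## 2. Relaxations and Multipliers

For a partial sign vector $\sigma$, let $\lambda(\sigma)\in[-\infty,+\infty]$ be the value of the linear program

$$\mathrm{LP}(\sigma):\quad \min_{x,t}\ c'x+d't\quad\text{such that}\quad Ax+Bt-b\in C,\ \ t\ge|x|,\ \ t_j=\sigma_jx_j\ \text{for } j\in\operatorname{supp}\sigma.$$

Then

$$\theta(J)=\min\{\lambda(\sigma)\mid\operatorname{supp}\sigma=J\}. \tag{5}$$

In the variables $y_j^\epsilon=(t_j+\epsilon x_j)/2\ge0$ this program has $m$ rows, and its sign conditions say that $y_j^{-\sigma_j}=0$ for $j\in\operatorname{supp}\sigma$. Its dual maximizes $b'u$ over

$$D(\sigma)=\{u\in C^*\mid \epsilon(A'u-c)_j+(B'u)_j\le d_j\ \text{ whenever }\epsilon\ne-\sigma_j\}. \tag{6}$$

In particular $D(0)$ is the feasible region of (4), and it is contained in every $D(\sigma)$.

Each index thus contributes a pair of dual constraints, and fixing its sign drops one of them. Accordingly, given $n$ pairs of convex sets $G_j^+,G_j^-$, we write

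$$G(\sigma)=\bigcap\{G_j^\epsilon\mid j\in N,\ \epsilon\ne-\sigma_j\}.$$

For a sign vector $s$ this is $\bigcap_jG_j^{s_j}$. In general $G(\sigma)$ is the intersection of the $G(s)$ over all $s$ extending $\sigma$.

**Lemma 1.** *In each of the following cases there are pairs of convex sets $G_j^\epsilon$ in an affine space of dimension $k$ such that, for every $\sigma$,*

$$G(\sigma)\ne\emptyset\iff\lambda(\sigma)\ge\bar\theta. \tag{7}$$

*(i) $\bar\theta=+\infty$, with $k=m-1$.*

*(ii) $\bar\theta$ is finite, with $k=m$.*

*(iii) $\bar\theta$ is finite, (4) is feasible and $b\ne0$, with $k=m-1$.*

**Proof:** (i) Since $x=0$ does not solve (1), we have $b\ne0$. The sets

$$G_j^\epsilon=\{u\in C^*\mid b'u=1,\ \ \epsilon(A'u)_j+(B'u)_j\le0\} \tag{8}$$

lie in a hyperplane of $R^m$. By the Farkas lemma, $G(\sigma)\neq\emptyset$ exactly when $\mathrm{LP}(\sigma)$ is infeasible.

(ii) Choose a real $\gamma<\bar\theta$ that exceeds each of the finitely many values $\lambda(\sigma)$ smaller than $\bar\theta$. Append the row $-c'x-d'|x|\ge-\gamma$ to (1). The resulting system has $m+1$ rows and is unsolvable. Its linear program for $\sigma$ is infeasible exactly when $\lambda(\sigma)\ge\bar\theta$. Now apply (i).

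(iii) Take

$$G_j^\epsilon=\{u\in C^*\mid b'u=\bar\theta,\ \ \epsilon(A'u-c)_j+(B'u)_j\le d_j\}. \tag{9}$$

Let $u^0\in D(0)$, so that $b'u^0\le\bar\theta$ by weak duality. Since $u^0\in D(\sigma)$, the value $\lambda(\sigma)$ is the supremum of $b'u$ over $D(\sigma)$, and it is attained if finite. By convexity, $\lambda(\sigma)\ge\bar\theta$ exactly when $D(\sigma)$ meets the hyperplane $b'u=\bar\theta$. ∎

In all three cases

$$G(s)\ne\emptyset\quad\text{for every sign vector } s. \tag{10}$$

This is the hypothesis of the colorful Helly theorem [3], with $n$ color classes of two sets each.

When drawing conclusions from (10) we may assume that the sets are polytopes. Indeed, choose $u^s\in G(s)$ for each $s$, and replace $G_j^\epsilon$ by the convex hull of $\{u^s\mid s_j=\epsilon\}$. Condition (10) persists. Our conclusions only assert that certain points lie in certain sets, so they carry over to the original, larger sets.

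We shall use Helly's theorem in the following form.

**Lemma 2.** *Let $L\subset R^k$ be convex. If finitely many convex sets in $R^k$ have a common point, but none in $L$, then some $k$ or fewer of them have no common point in $L$.*

**Proof:** Add $L$ to the family. By Helly's theorem some $k+1$ or fewer members have empty intersection, and $L$ must be among them. ∎

## 3. The Number of Binding Absolute Values

We begin with a counting lemma. Its proof uses a peeling argument familiar from the work of Tuza on set-pair systems [20], and we claim no novelty for it. A related bound of order $2^k$ for Boolean functions of degree $k$ is given in [6].

**Lemma 3.** *If pairwise conflicting partial sign vectors have supports of size at most $k$, then the union of their supports has at most $2^k-1$ elements.*

**Proof:** We use induction on $k$, the case $k=0$ being clear. Let $k\ge1$. Discard vectors one at a time for as long as the union of the supports is unchanged. Each of the $r$ remaining vectors then has an index in its support that lies in no other support. Choose one such index for each vector and set that entry to zero.

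No conflict is lost, and the supports now have size at most $k-1$. Each new vector is extended by at least a fraction $2^{-(k-1)}$ of all sign vectors, and no sign vector extends two of them. Hence $r\le2^{k-1}$. By induction, the original union has at most $r+2^{k-1}-1\le2^k-1$ elements. ∎

The next proof shrinks a convex set until each of its vertices is indispensable. This device is polar to the enlargement of lattice-free polyhedra in [4, 19].

**Proposition 1 (Few Pairs Need a Choice).** *Let $n$ pairs of convex sets in $R^k$ satisfy (10). Then there is a $J\subset N$ with $\#J\le2^k-1$ such that $G(\sigma)\ne\emptyset$ for every $\sigma$ with support $J$.*

**Proof:** Assume that the sets are polytopes. Among the compact convex sets that meet every $G(s)$, choose an inclusion-minimal one, $P$. It exists by Zorn's lemma, since by compactness the intersection of a chain of such sets is again such a set. By minimality, $P$ is the convex hull of any choice of one point from each $P\cap G(s)$. In particular, $P$ is a polytope.

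Let $v$ be a vertex of $P$. There is an $s$ with $P\cap G(s)=\{v\}$, for otherwise all the points could be chosen in the convex set $P\setminus\{v\}$. Apply Lemma 2 to $L=P\setminus\{v\}$ and the sets $G_j^{s_j}$. It gives an $I\subset N$ with

$$\#I\le k,\qquad P\cap\bigcap_{j\in I}G_j^{s_j}=\{v\}.$$

Let $\sigma^v$ agree with $s$ on $I$ and vanish elsewhere. If $\tilde s$ is any sign vector extending $\sigma^v$, then $P\cap G(\tilde s)$ is nonempty and is contained in $\{v\}$. Thus

$$P\cap G(\tilde s)=\{v\}\quad\text{for every }\tilde s\text{ extending }\sigma^v. \tag{11}$$

Two facts follow from (11). The vectors $\sigma^v$ of distinct vertices conflict. Also, $v\in G_j^+\cap G_j^-$ for every $j\notin\operatorname{supp}\sigma^v$.

Let $J$ be the union of the supports of the $\sigma^v$. By Lemma 3, $\#J\le2^k-1$. For $j\notin J$, both $G_j^+$ and $G_j^-$ contain every vertex of $P$, and hence contain $P$. So if $\sigma$ has support $J$ and $s$ extends $\sigma$, then $G(\sigma)\supset P\cap G(s)\ne\emptyset$. ∎

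We can now answer the question of the Introduction.

**Proposition 2 (Binding Absolute Values).** *Every inclusion-minimal exact set of the AV program (2) has at most $2^m-1$ elements. If (2) is infeasible, or if the dual (4) is feasible, it has at most $2^{m-1}-1$ elements.*

**Proof:** Let $J$ be a minimal exact set. We may assume $J\ne\emptyset$, that is, $\theta(\emptyset)<\bar\theta$. This excludes $\bar\theta=-\infty$. It also excludes the case where (4) is feasible and $b=0$, since then $\theta(\emptyset)=0=\bar\theta$.

Hence Lemma 1 provides sets satisfying (7), with $k=m-1$ under either hypothesis of the second assertion, and with $k=m$ otherwise. Put

$$\widehat G_j^\epsilon=G_j^\epsilon\cap\bigcap_{i\notin J}(G_i^+\cap G_i^-),\qquad j\in J.$$

Then $\widehat G(\sigma)=G(\sigma)$ for every $\sigma$ supported in $J$. Since $J$ is exact, (5) and (7) show that these $\#J$ pairs satisfy (10).

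Proposition 1 gives a $J_0\subset J$ with $\#J_0\le2^k-1$ such that $G(\sigma)\ne\emptyset$ whenever $\sigma$ has support $J_0$. By (7) and (5), $J_0$ is exact. Minimality gives $J=J_0$. ∎

In particular, suppose that an unsolvable system of $m$ AV equations becomes solvable whenever a single absolute value is relaxed. Then it has at most $2^{m-1}-1$ unknowns.

## 4. Theorem of the Alternative and Strong Duality

Proposition 1 uses one set $J$ for all orthants. We next let the set depend on the orthant, which reduces its size from $2^k-1$ to $k$.

Under (10), the theorem of Kalai and Meshulam [14, Theorem 2.1] gives a point in *some* $G(s)$ that lies in both sets of all but at most $k$ pairs. Extensions in other directions are given in [15]. A theorem of the alternative needs such a point in *every* $G(s)$, and this is what we shall prove.

We use simplicial chains with coefficients modulo 2. Chains are augmented: there is one nonzero $(-1)$-chain, denoted by $1$, which lies in every subcomplex, including the empty one, and is the boundary of each vertex. With this convention, every cycle in a triangulated nonempty polytope is a boundary in that polytope. We abbreviate $I\setminus\{j\}$ to $I-j$ and $I\cup\{j\}$ to $I+j$.

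The following is a chain version of the Knaster–Kuratowski–Mazurkiewicz lemma, proved by the usual Mayer–Vietoris splitting.

**Lemma 4.** *Let $F_1,\dots,F_n$ be subcomplexes of a simplicial complex. Suppose that for each $I\subset N$ there is a $(\#I-1)$-chain $\phi(I)$ in $\bigcup_{j\in I}F_j$, with*

$$\phi(\emptyset)=1,\qquad\partial\phi(I)=\sum_{j\in I}\phi(I-j). \tag{12}$$

*Then $F_1,\dots,F_n$ have a common point.*

**Proof:** If $n=1$, then $\partial\phi(\{1\})=1$, so $F_1$ is nonempty. Let $n>1$. For $I\subset N-n$ write $\phi(I+n)=\alpha(I)+\beta(I)$, with $\alpha(I)$ in $\bigcup_{j\in I}F_j$ and $\beta(I)$ in $F_n$. Define

$$\psi(I)=\partial\beta(I)+\sum_{j\in I}\beta(I-j)=\partial\alpha(I)+\sum_{j\in I}\alpha(I-j)+\phi(I),$$

where the second equality is (12) for $I+n$. The two expressions show that $\psi(I)$ lies in $\bigcup_{j\in I}(F_j\cap F_n)$. Since $\alpha(\emptyset)=0$, we have $\psi(\emptyset)=1$. Finally,

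$$\partial\psi(I)=\sum_{j\in I}\partial\beta(I-j)=\sum_{j\in I}\psi(I-j),$$

because each term $\beta(I-j-h)$ occurs twice in the last sum. Induction applied to the $n-1$ subcomplexes $F_j\cap F_n$ completes the proof. ∎

We also need Frankl's skew form of the Bollobás inequality [9]. It states that if sets $S_1,T_1,\dots,S_r,T_r$ of size at most $k$ satisfy $S_i\cap T_i=\emptyset$ for all $i$, and $S_i\cap T_h\ne\emptyset$ for $h<i$, then $r\le\binom{2k}{k}$. We use it to count extreme points with few violations, in the spirit of Clarkson's bound on local minima of arrangements [7].

**Proposition 3 (Colorful Helly Theorem with a Prescribed Selection).** *Let $n$ pairs of convex sets in $R^k$ satisfy (10). Then every $G(s)$ contains a point that lies in both sets of all but at most $k$ pairs. These points can all be taken from one set of at most $\binom{2k}{k}$ points.*

**Proof:** Assume that the sets are polytopes, and let $P$ be the convex hull of their union. Triangulate $P$ so that every $G_j^\epsilon$ is a subcomplex.

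For the first assertion we may exchange the two sets of any pair, so let $s=(1,\dots,1)$. For disjoint $I,Q\subset N$ put

$$E(I,Q)=P\cap\bigcap_{j\in Q}G_j^+\cap\bigcap_{j\notin I\cup Q}G_j^-.$$

This is a convex subcomplex, nonempty by (10). For $j\in I$ it contains both $E(I-j,Q)$ and $E(I-j,Q+j)$.

Choose a vertex $g(\emptyset,Q)$ in each $E(\emptyset,Q)$. By induction on $\#I$, choose for $I\neq\emptyset$ a $\#I$-chain $g(I,Q)$ in $E(I,Q)$ with

$$\partial g(I,Q)=\sum_{j\in I}\big(g(I-j,Q)+g(I-j,Q+j)\big). \tag{13}$$

This is possible because the right side is a cycle in $E(I,Q)$: when its boundary is expanded, every term occurs twice.

Let $W$ be the union of the sets $E(I,\emptyset)$ with $\#I\le k$. Every chain $g(I,\emptyset)$ lies in $W$. For $\#I\le k$ this holds by construction. For $\#I>k$ the chain is zero, since $P$ has no simplex of dimension greater than $k$.

Put $\phi(\emptyset)=1$ and, for $I\ne\emptyset$,

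$$\phi(I)=\sum_{j\in I}g(I-j,\{j\})=\partial g(I,\emptyset)+\sum_{j\in I}g(I-j,\emptyset), \tag{14}$$

where the second equality is (13). The first expression lies in $\bigcup_{j\in I}G_j^+$, and the second lies in $W$. Hence $\phi(I)$ lies in $\bigcup_{j\in I}F_j$, where $F_j=W\cap G_j^+$.

The second expression also gives $\partial\phi(I)=\sum_{j\in I}\partial g(I-j,\emptyset)$. If $\#I=1$, this equals $1$. If $\#I\ge2$, it equals $\sum_{j\in I}\phi(I-j)$ by (14), since each term $g(I-j-h,\emptyset)$ occurs twice. Thus (12) holds.

By Lemma 4 some point of $W$ lies in every $G_j^+$. Being in $W$, it also lies in all but at most $k$ of the $G_j^-$. This proves the first assertion.

For the second assertion, let $V(u)=\{(j,\epsilon)\mid u\notin G_j^\epsilon\}$ for $u\in P$. Let $T_1,\dots,T_r$ be the inclusion-minimal sets of the form $V(u)$ that have at most $k$ elements. Let $u^i$ be the lexicographically least point of the polytope $\{u\in P\mid V(u)\subset T_i\}$. By minimality $V(u^i)=T_i$, so these points are distinct. Number them in increasing lexicographic order.

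The set $L_i$ of points of $P$ that lexicographically precede $u^i$ is convex. The sets $G_j^\epsilon$ with $(j,\epsilon)\notin T_i$ have the common point $u^i$, but none in $L_i$. By Lemma 2, a subfamily of them, indexed by a set $S_i$ with $\#S_i\le k$, has no common point in $L_i$. Then $S_i\cap T_i=\emptyset$. For $h<i$ we have $u^h\in L_i$, and so $S_i\cap T_h\ne\emptyset$. Frankl's inequality gives $r\le\binom{2k}{k}$.

Finally, given $s$, the first assertion provides a $u\in G(s)$ with $\#V(u)\le k$. Some $T_i$ is contained in $V(u)$, and then $u^i$ can replace $u$. ∎

Applying this to the multipliers of Section 2 removes the assumption from [16, Proposition 8].

**Proposition 4 (Exact AV Theorem of the Alternative).** *For any $A$, $B$ and $b$, precisely one of the following statements is true.*

*I. The AV system (1) has a solution.*

*II. For every sign vector $s$ there is a $u\in C^\ast$ with $b'u>0$ such that*

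$$\begin{aligned}s_j(A'u)_j+(B'u)_j&\le0\quad\text{for all } j,\\ |A'u|_j+(B'u)_j&\le0\quad\text{for all but at most } m-1\text{ indices } j.\end{aligned}$$

*When II holds, the multipliers can be taken from one set of at most $\binom{2m-2}{m-1}$ points.*

**Proof:** Suppose that $x$ solves (1). Choose $s$ with $x_j=s_j|x_j|$ for all $j$. A multiplier $u$ as in II would give

$$0<b'u\le u'(Ax+B|x|)=\sum_j|x_j|\big(s_j(A'u)_j+(B'u)_j\big)\le0,$$

which is impossible. If (1) has no solution, apply Proposition 3 to the sets (8), with $k=m-1$. ∎

For the program (2), call a finite set $U\subset C^*$ a *cover* if it meets $D(s)$ for every sign vector $s$. The covers with one point are exactly the feasible points of (4). We consider the extended dual

$$\max_{U\text{ a cover}}\ \min_{u\in U}\ b'u, \tag{15}$$

together with the condition that there is no improving recession direction:

$$Ax+B|x|\in C\ \Longrightarrow\ c'x+d'|x|\ge0. \tag{16}$$

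Condition (16) holds, for example, when $d\ge|c|$ or when (4) is feasible.

**Proposition 5 (AV Strong Duality).** *Every cover $U$ satisfies $\min_{u\in U}b'u\le\bar\theta$, and a cover exists if and only if (16) holds.*

*If (16) holds and $\bar\theta$ is finite, then (15) has value $\bar\theta$. It is attained by a cover of at most $\binom{2m}{m}$ points, each violating at most $m$ of the $n$ inequalities $|A'u-c|+B'u\le d$. If moreover (4) is feasible, $m$ can be replaced by $m-1$ in both bounds.*

**Proof:** Let $x_j=s_j|x_j|$ for all $j$, and let $u\in D(s)$. Multiplying the inequalities in (6) by $|x_j|$ and summing gives

$$c'x+d'|x|\ge u'(Ax+B|x|).$$

The right side is at least $b'u$ if $x$ is feasible for (2), and it is nonnegative if $Ax+B|x|\in C$. This proves weak duality and the necessity of (16).

Conversely, under (16) each $\mathrm{LP}(s)$ with $b$ replaced by $0$ has value zero. Its dual feasible region, which is $D(s)$, is therefore nonempty. Thus a cover exists.

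Now let $\bar\theta$ be finite as well. By linear programming duality, the supremum of $b'u$ over $D(s)$ is $\lambda(s)\ge\bar\theta$, and it is attained if finite. Hence the sets (9), with $b'u=\bar\theta$ replaced by $b'u\ge\bar\theta$, satisfy (10). Proposition 3 with $k=m$ gives the required cover.

If (4) is feasible and $b\ne0$, use the sets (9) themselves, with $k=m-1$. If (4) is feasible and $b=0$, then $\bar\theta=0$ and any feasible point of (4) is an optimal cover. ∎

Under (16), the optimality condition is therefore necessary as well as sufficient: a feasible $\bar x$ solves (2) if and only if some cover of at most $\binom{2m}{m}$ points has $b'u\ge c'\bar x+d'|\bar x|$ for all its points $u$. The sufficient condition of [16, Proposition 6] is the case of a single point.

## 5. Sharpness of the Bounds

Fix $k\ge1$. Take one variable $x_w$ for each word $w=w_1\cdots w_{\ell(w)}$ in the letters $\pm1$ with length $0\le\ell(w)\le k-1$. Thus $n=2^k-1$. Consider the function

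$$f(x)=\sum_w(\ell(w)-1)\,|x_w|$$

and the $k$ equations

$$\sum_{\ell(w)=i-1}x_w+\sum_{\ell(w)\ge i}w_i\,|x_w|=0,\qquad i=1,\dots,k. \tag{17}$$

We form three problems:

(a) minimize $f$ subject to (17), so that $m=k$;

(b) minimize $f$ subject to (17) and $f(x)\ge-1$, so that $m=k+1$;

(c) solve (17) together with $-f(x)=1$, so that $m=k+1$.

**Proposition 6 (Sharpness).** *Programs (a) and (b) have value zero and satisfy (16), the dual (4) of (b) is feasible, and system (c) is unsolvable. In all three problems, every one of the $2^k-1$ absolute values is binding.*

*Moreover, in an optimal cover for (a) or (b), or in a family of multipliers excluding all orthants for (c), any multiplier that serves an orthant violates at least $k$ of the two-sided dual inequalities, and at least $2^k$ multipliers are needed.*

**Proof:** For (a), the dual inequality belonging to $\epsilon$ and to a word $w$ of length $\ell$ is

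$$\epsilon u_{\ell+1}+\sum_{i\le\ell}w_iu_i\le\ell-1. \tag{18}$$

A sign vector $s$ determines a word $v$ of length $k$ by the rule $v_{\ell+1}=-s_{v_1\cdots v_\ell}$, for $\ell=0,\dots,k-1$. Every word of length $k$ arises in this way.

The point $u=v$ lies in $D(s)$. If $w$ is a prefix of $v$, then (18) with $\epsilon=s_w$ holds with equality. If it is not, the sum in (18) is at most $\ell-2$, and (18) holds for both values of $\epsilon$. Thus a cover exists. Since $b=0$ and $x=0$ is feasible, (a) has value zero and satisfies (16). It follows that (b) has value zero and that (c) is unsolvable. The linear relaxation of (b) is feasible and bounded below, so its dual (4) is feasible, and (16) holds for (b) as well.

Now let $u$ be any point of $D(s)$ for (a). The inequalities (18) at the prefixes of $v$ read

$$v_{\ell+1}u_{\ell+1}\ge1+\sum_{i\le\ell}(v_iu_i-1),\qquad\ell=0,\dots,k-1.$$

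By induction, $v_iu_i\ge1$ for all $i$. Hence $u$ determines $v$, and a cover has at least $2^k$ points. Also, at each of the $k$ prefixes $w$ of $v$ of length less than $k$, the left side of (18) with $\epsilon=-s_w$ is at least $\ell+1$. So $u$ violates the two-sided inequality at each of these $k$ words.

Given any variable $x_w$, choose $s$ such that $w$ is a prefix of $v$, and obtain $\sigma$ from $s$ by setting $\sigma_w=0$. By the preceding paragraph $D(\sigma)=\emptyset$. Since $\mathrm{LP}(\sigma)$ is feasible, it is unbounded. Thus relaxing $|x_w|$ alone in (a) admits a point with negative objective. By homogeneity this point can be scaled to have objective $-1$, and it is then feasible for the corresponding relaxations of (b) and (c). So $N$ is the only exact set in each problem.

It remains to consider the multipliers for (b) and (c). These have one more component, $\mu$, belonging to the added row. In an optimal cover for (b) we have $\mu\ge0$ and $-\mu\ge0$, so $\mu=0$. For (c) we have $\mu>0$ and may scale so that $\mu=1$. In both cases the dual inequalities become (18), and the conclusions for (a) apply. ∎

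For $k=2$, after renaming the variables, system (c) is

$$x_0+|x_1|-|x_2|=0,\qquad x_1+x_2=0,\qquad|x_0|=1.$$

The first two equations force $x_0=0$, so there is no solution. Relaxing any one of the three absolute values makes the system solvable.

Proposition 6 shows that both bounds of Proposition 2 are sharp, as are the numbers of violated inequalities in Propositions 4 and 5. For $m=1$, the bounds $2^{m-1}-1$ and $m-1$ are zero and there is nothing to show.

## 6. A Branching Algorithm

Proposition 4 limits the depth to which one must branch on signs, provided that one branches on all basic variables, including those that already satisfy $t_j=|x_j|$. The following algorithm for (1) uses only the constraints of $\mathrm{LP}(\sigma)$.

**Algorithm 1 (Branching on Basic Variables).** *Let $\Sigma_0=\{0\}$. For $i=0,\dots,m-1$, process each $\sigma\in\Sigma_i$ as follows.*

1. *If $\mathrm{LP}(\sigma)$ is infeasible, discard $\sigma$.*
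2. *Otherwise compute a feasible $(x,t)$ that is basic in the variables $y_j^\epsilon$. If $t=|x|$, or if $i=m-1$, stop and declare (1) solvable.*
3. *If the algorithm has not stopped, put into $\Sigma_{i+1}$ all vectors obtained from $\sigma$ by assigning signs to all indices $j\notin\operatorname{supp}\sigma$ with $t_j>0$.*

*If no stop occurs, declare (1) unsolvable.*

**Proposition 7 (Finite Termination).** *Algorithm 1 correctly decides whether (1) is solvable. It solves at most $2^{(m-1)^2+1}$ linear programs, each with at most $(m-1)^2$ signs fixed.*

**Proof:** A basic solution has at most $m$ positive variables $y_j^\epsilon$. If $t\ne|x|$, two of them have the same index $j$. Hence step 3 assigns at most $m-1$ signs, and the two bounds follow.

Suppose that (1) has a solution in the closed orthant of $s$. Then each level reached contains a $\sigma$ extended by $s$, and $\mathrm{LP}(\sigma)$ is feasible. So the algorithm declares (1) solvable.

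Suppose that (1) is unsolvable, so that $t=|x|$ never occurs. A stop would then give successive vectors $\sigma^0,\dots,\sigma^{m-1}$, with computed feasible points $(x^i,t^i)$. Let $s$ extend $\sigma^{m-1}$, and take $u$ from Proposition 4. Let $\tau$ agree with $s$ at the exceptional indices of $u$ and vanish elsewhere. Then $\#\operatorname{supp}\tau\le m-1$, and $\mathrm{LP}(\tau)$ is infeasible by the Farkas lemma.

For each $i$ there is therefore an index $j_i\in\operatorname{supp}\tau$ with $t^i_{j_i}\ne s_{j_i}x^i_{j_i}$. This index is not in $\operatorname{supp}\sigma^i$, and $t^i_{j_i}>0$. If $i<m-1$, it consequently belongs to $\operatorname{supp}\sigma^{i+1}$. Thus $j_0,\dots,j_{m-1}$ are $m$ distinct elements of $\operatorname{supp}\tau$, a contradiction. ∎

The algorithm is not proposed as a practical method, and a stop at the last level need not exhibit a solution. Its interest is that every unsolvable AV system has a branch-and-bound refutation whose size is bounded in terms of $m$. By contrast, Jeroslow's single equation in $n$ binary variables needs a tree of size exponential in $n$ when one branches on variables [13]. There is no contradiction, since writing $n$ binary conditions as $|x_j|=1$ takes $n$ rows.

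## 7. Conclusion and Outlook

An AV program with $m$ constraints has at most $2^m-1$ binding absolute values, and this number is attained. An orthant-by-orthant weakening of only a few inequalities in Mangasarian's dual gives an exact theorem of the alternative. It also gives strong duality for programs of finite value under the recession condition (16), without which no cover exists.

We have not determined the number of multipliers exactly. For Proposition 5, the worst case lies between $2^m$ and $\binom{2m}{m}$. It would be interesting to know whether $2^m$ always suffice, and whether the branching depth $(m-1)^2$ of Proposition 7 can be made linear in $m$. Also open is whether a small exact set can be found efficiently when one exists. Solving (2) would then take only $2^{\#J}$ linear programs.
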